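# Replicable Offline RL: Feasible Reward Sets and Minimax Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm is *$\rho$-replicable* if two runs with the same random seed and independent data return the same output with probability at least $1-\rho$. Existing replicable algorithms for reinforcement learning (RL) collect their own samples. We study the *offline* setting, in which the data come from an unknown distribution that may cover only one good policy. For discounted problems with $S$ states, effective horizon $H$, and single-policy concentrability $C^*$, we prove that the minimax sample complexity of replicably learning an $\epsilon$-optimal policy is
$$\widetilde\Theta\Big(\frac{S^2C^*H^3}{\epsilon^2\rho^2}\Big).$$
Replicability therefore costs a factor $S/\rho^2$, and nothing in horizon, coverage, or accuracy. The main tool comes from offline *inverse* RL, where a value-preserving map between *feasible reward sets* is used to bound their distance. We use this map as a change of variables to compare their probability masses. The resulting algorithm does not need to know the coverage, and it extends to turn-based games.

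## 1 Introduction

*Replicability* (Impagliazzo et al., 2022) asks that repeating an experiment on fresh data, with the same internal randomness, produce the identical result. In RL, it allows a second party to confirm a learned policy by recomputing it from data of their own.

Replicable RL was introduced by Karbasi et al. (2023) and Eaton et al. (2023). For discounted problems with $A$ actions, Karbasi et al. sample all state-action pairs equally often and use $\widetilde O(S^2A^2H^5/(\epsilon^2\rho^2))$ samples. Their lower bound, for a restricted class of algorithms, scales as $H^3$. Hopkins et al. (2025) obtain $\widetilde O(S^2A\,\mathrm{poly}(H)/(\epsilon^2\rho^2))$ for finite horizons. They show that $S^2A$ is necessary under uniform sampling, but do not determine the horizon exponent.

All these algorithms can query a simulator or explore. In *offline* RL, some pairs are observed rarely or never, and the learner relies on *pessimism*. Without replicability, the sample complexity is $\widetilde\Theta(SC^*H^3/\epsilon^2)$ (Li et al., 2024). To our knowledge, the replicable sample complexity was unknown, even for uniformly distributed data. The usual techniques lose polynomial factors. Randomizing an estimated Q-function and acting greedily requires accuracy $\epsilon/H$. Randomizing every Bellman update pays for every iteration. Pessimism adds a further difficulty, since its penalties depend on visit counts that differ between runs.

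Our approach starts from the work of Lazzati, Mutti, and Metelli (2024) on offline inverse RL. They study the *feasible set*, which consists of the rewards that make a given policy optimal. Their *reward choice* lemmas absorb a change of transition model into a small change of reward that leaves the Q-function intact. This shows that true and estimated feasible sets are close.

We apply this idea to forward RL. The learner draws a random reward and returns the policy whose feasible set contains it. The law of the output is then given by the masses of all the feasible sets, and the reward choice map lets us compare these masses across datasets. The value function stays fixed in this comparison, so errors do not accumulate over the horizon.

**Desired Properties** We look for an algorithm with three properties.

1. (*Replicability*) Two runs return the same policy with high probability, whatever the data distribution.
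2. (*Sample Efficiency*) The sample size is minimax optimal up to logarithms.
3. (*Adaptivity to Coverage*) The output competes with every policy that the data cover, and no coverage parameter is supplied.

**Contributions**

- We define a randomly perturbed pessimistic solution and compute its law exactly (Section 3).
- We show that the resulting algorithm, PRO, is accurate for every perturbation and that its output law is stable (Section 5).
- We derive RePRO, which has all three properties (Section 6). For uniform data, it improves the bound of Karbasi et al. by a factor $AH^2$.
- We extend the guarantee to turn-based zero-sum games (Section 7).
- We prove a matching lower bound (Section 8).

Appendix A discusses further related work and the origin of the tools we use. Appendices B–E contain the proofs.

## 2 Preliminaries

**Notation** We write $x=(s,a)$ for a state-action pair, $e_s$ for a coordinate vector, $z^+=\max\{z,0\}$, and TV for total variation distance. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

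**Markov Decision Processes (MDPs)** An MDP has $S$ states, $A$ actions, a transition model $p$, a known reward $r(x)\in[0,1]$, and a discount factor $\gamma\in[0,1)$. Let $H=1/(1-\gamma)$. A policy $\pi$ has value function $V^\pi$ and, for an initial distribution $\nu$, utility $J(\pi;\nu)=\nu\cdot V^\pi$. Its occupancy measure is
$$d^{\pi,\nu}(x)=(1-\gamma)\sum_{i\ge0}\gamma^i\,\mathbb P_{\pi,\nu}(x_i=x).$$

**Offline Setting** The dataset consists of $N\ge1$ independent transitions $(x,s')$ with law
$$m(x,s')=\mu(x)\,p(s'|x).$$
Both $\mu$ and $p$ are unknown.

**Coverage** The *coverage coefficient* of $\pi$ is
$$K(\pi,\nu)=\sum_x\frac{d^{\pi,\nu}(x)}{\mu(x)}\in[1,\infty],$$
with $0/0=0$. If $\mu$ is uniform, then $K=SA$ for every $\pi$ and $\nu$.

For a deterministic optimal policy $\pi^*$ with occupancy $d^*$, the *clipped single-policy concentrability* of Li et al. (2024) is $C^*=\max_x\min\{d^*(x),1/S\}/\mu(x)$. It is at most the unclipped coefficient of Rashidinejad et al. (2021). Summing $d^*/\mu\le C^*(1+Sd^*)$ over the at most $S$ pairs in the support of $d^*$ gives
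$$K(\pi^*,\nu)\le 2SC^*.\tag{1}$$

## 3 Solution Concepts for Replicable Offline RL

This section recalls the reward choice map, builds a pessimistic counterpart, and computes the distribution over policies that it induces.

**Feasible Sets and the Reward Choice** Let $\mathcal R_{p,\pi}$ be the set of real-valued rewards under which $\pi$ is optimal in every state. Take $\tilde r\in\mathcal R_{p,\pi}$ with optimal value function $V$, and let $\hat p$ be another model. The discounted form of the reward choice of Lazzati et al. is
$$\tilde r\ \longmapsto\ \tilde r+\gamma(p-\hat p)V.\tag{2}$$
The image has the same optimal Q-function under $\hat p$ as $\tilde r$ has under $p$, so it lies in $\mathcal R_{\hat p,\pi}$. Thus the values and the action gaps are common coordinates for the two feasible sets. We will compare probabilities in these coordinates.

**A Pessimistic Perturbed Solution** Offline, the perturbation must be larger where the data are scarce or noisy. Fix $\kappa>0$, and set
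$$b=8\kappa^2H,\qquad \beta=20\kappa^2,\qquad \mathcal V=[-H,H]^S.$$
For $V\in\mathcal V$, let $t_V(x,s')=r(x)+\gamma V(s')-V(s)$, so that $|t_V|\le 2H$. For any nonnegative array $w(x,s')$, define a *residual*, a *penalty*, and their ratio:
$$
\begin{aligned}
D_w(x;V)&=\sum_{s'}w(x,s')\,t_V(x,s')-\beta V(s),\\
B_w(x;V)&=\Big(b^2+\kappa^2\sum_{s'}w(x,s')\,t_V(x,s')^2\Big)^{1/2},\\
Z_w(x;V)&=D_w(x;V)/B_w(x;V).
\end{aligned}
$$
The array $w$ will be $m$ or an estimate of it. We never divide by a visit count, so unobserved pairs need no separate treatment.

**Definition 3.1 (Perturbed Solution).** Let $\xi\in(1,2)^{SA}$. The *perturbed solution* of $(w,\xi)$ is the pair $(\pi,V)$, with $V\in\mathcal V$, such that
$$\max_a\big\{D_w(s,a;V)-\xi(s,a)B_w(s,a;V)\big\}=0\quad\text{for every }s,\tag{3}$$
and $\pi(s)$ is the first maximizing action.

Suppose that every $w(x)=\sum_{s'}w(x,s')$ is positive. Then (3) is the Bellman optimality equation for the model $w(x,\cdot)/w(x)$ and the reward $r-(\beta V+\xi B_w)/w(x)$. This reward lies in the feasible set of $\pi$. The counterpart of (2) is
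$$\xi\ \longmapsto\ \xi+Z_{\hat w}(\cdot\,;V)-Z_w(\cdot\,;V),$$
which preserves $V$, $\pi$, and all gaps $\xi-Z$ as long as the image stays in $(1,2)^{SA}$.

**Proposition 3.2.** *Equation (3) has exactly one solution in $\mathcal V$, and it lies in the interior. This remains true if each state is restricted to a nonempty subset of the actions, or if some maxima are replaced by minima.*

**The Mass of a Feasible Set** Fix $L\ge1$. We draw the entries of $\xi$ independently, with
$$\mathbb P(\xi(x)>z)=e^{-\Lambda(z)},\qquad \Lambda(z)=\Big(\frac{z-1}{2-z}\Big)^L\quad(1<z<2).\tag{4}$$
Set $\Lambda=0$ on $(-\infty,1]$ and $\Lambda=\infty$ on $[2,\infty)$. Let $h=\Lambda'$ on $(1,2)$.

For a fixed number $z$, the negative gradient of $D_w-zB_w$ in $V$ is
$$g_w(x;V,z)=\beta e_s+\sum_{s'}w(x,s')\Big(1-\frac{z\kappa^2t_V(x,s')}{B_w(x;V)}\Big)(e_s-\gamma e_{s'}).\tag{5}$$
Given a deterministic $\pi$, call the pairs $x_s=(s,\pi(s))$ *selected*. Let $G_w(\pi,V)$ be the matrix whose row $s$ is $g_w(x_s;V,Z_w(x_s;V))$.

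**Theorem 3.3 (Law of the Solution).** *The perturbed solution has density*
$$f_w(\pi,V)=\det G_w(\pi,V)\,\prod_s\frac{h(Z_w(x_s;V))}{B_w(x_s;V)}\,\exp\Big(-\sum_x\Lambda(Z_w(x;V))\Big)\tag{6}$$
*with respect to counting measure times Lebesgue measure on the interior of $\mathcal V$. Here $f_w=0$ unless $Z_w(x_s;V)\in(1,2)$ for all $s$. Moreover,*
$$\mathbb E_{(\pi,V)\sim f_w}\sum_x\Lambda(Z_w(x;V))\le 2S.\tag{7}$$

We denote the law of the policy by $q_w(\pi)=\int f_w(\pi,V)\,dV$. Our learning target is $q_m$, which depends on the data distribution but not on the dataset.

Inequality (7) explains the cost of replicability. Sampling error at an unselected pair affects (6) in proportion to $\Lambda(Z_w)$. There are $SA$ pairs, but their expected total weight is only $O(S)$.

## 4 PAC Framework

An algorithm $\mathfrak A$ maps a dataset $\mathcal D$ and a random seed $\omega$ to a stationary policy.

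**Definition 4.1 (Replicability; Impagliazzo et al., 2022).** $\mathfrak A$ is *$\rho$-replicable* if, for every $(p,\mu)$ and independent $\mathcal D,\mathcal D',\omega$,
$$\mathbb P\big(\mathfrak A(\mathcal D;\omega)=\mathfrak A(\mathcal D';\omega)\big)\ge1-\rho.$$

**Definition 4.2 (PAC Algorithm).** $\mathfrak A$ is *$(\epsilon,\delta)$-PAC at coverage $K$* if
$$\mathbb P\big(J(\pi^*;\nu)-J(\mathfrak A(\mathcal D;\omega);\nu)\le\epsilon\big)\ge1-\delta$$
whenever some optimal policy $\pi^*$ has $K(\pi^*,\nu)\le K$.

Replicability is required on every instance, including those on which the data are too poor for learning.

## 5 Perturbed Rewards for Offline RL (PRO)

We first give an algorithm that is accurate and has a stable output law. Exact agreement between runs is added in Section 6.

**Algorithm** Given $\rho,\delta\in(0,1)$ and a large universal constant $C_0$, set
$$L=\ln\frac{1000SA}{\rho^2},\qquad \Gamma=\frac{SL^2}{\rho^2}+L^3+S\ln\frac1\delta,\qquad \kappa^2=\frac{C_0\Gamma}{N}.\tag{8}$$

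> **Algorithm 1: PRO and RePRO**
>
> 1. Let $n=N/2$ and draw $M\sim\mathrm{Poisson}(n)$.
> 2. Let $\hat m(x,s')$ be the number of occurrences of $(x,s')$ among the first $\min\{M,N\}$ transitions, divided by $n$.
> 3. **PRO:** draw $\xi$ from (4) and return the policy of the perturbed solution of $(\hat m,\xi)$.
>
>    **RePRO:** return a policy drawn from $q_{\hat m}$ by correlated sampling (Lemma 6.1).
>
> If $N<C_0\Gamma$, both algorithms instead return a fixed policy.

**Implementation** The proof of Proposition 3.2 gives a contraction whose fixed point solves (3). It reaches accuracy $\eta$ in $O(\kappa^{-2}\ln(2H/\eta))$ iterations, each taking $O(S^2A)$ operations. Our statistical statements concern the exact solution.

**Sample Complexity Analysis** The first result holds for all perturbations at once.

**Theorem 5.1 (Accuracy).** *Let $N\ge C_0\Gamma$. With probability at least $1-\delta$ over $\hat m$, the following holds for every $\xi\in(1,2)^{SA}$, every policy $\pi^\dagger$, and every $\nu$. The perturbed solution $(\hat\pi,\hat V)$ of $(\hat m,\xi)$ satisfies $\hat V\le V^{\hat\pi}$ and*
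$$J(\pi^\dagger;\nu)-J(\hat\pi;\nu)\le35\,\kappa\sqrt{H^3K(\pi^\dagger,\nu)}.\tag{9}$$

In particular, the whole support of $q_{\hat m}$ consists of good policies. This inclusion lets us take $\delta$ much smaller than $\rho$.

**Theorem 5.2 (Stability).** *Let $N\ge C_0\Gamma$. For every $(p,\mu)$,*
$$\mathbb E\,\mathrm{TV}(q_{\hat m},q_m)\le\rho/4.$$

PRO is thus *TV-indistinguishable* in the sense of Kalavasis et al. (2023). The proof evaluates $f_{\hat m}/f_m$ at a point drawn from $f_m$. That point is independent of the data, so the usual dependence between an empirical model and its value function does not arise.

## 6 Replicable PRO (RePRO)

A stable output law can be turned into a replicable output by a standard coupling.

**Lemma 6.1 (Correlated Sampling; Kleinberg and Tardos, 2002; Holenstein, 2007).** *For every finite set, there are a random seed $\omega$ and a map $\mathrm{CS}$ such that, for all distributions $q,q'$ on that set, $\mathrm{CS}(q;\omega)$ has law $q$ and*
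$$\mathbb P\big(\mathrm{CS}(q;\omega)\ne\mathrm{CS}(q';\omega)\big)\le2\,\mathrm{TV}(q,q').$$

**Algorithm** RePRO returns $\mathrm{CS}(q_{\hat m};\omega)$, with $\omega$ independent of $M$. This step ranges over all $A^S$ deterministic policies and is not computationally efficient.

**Sample Efficiency and Replicability** We can now state our main result.

**Theorem 6.2.** *RePRO is $\rho$-replicable for every $N$. With probability at least $1-\delta$, its output $\hat\pi$ satisfies*
$$J(\pi^\dagger;\nu)-J(\hat\pi;\nu)\le35\sqrt{\frac{C_0\,\Gamma\,H^3K(\pi^\dagger,\nu)}{N}}$$
*for all $\pi^\dagger$ and $\nu$ simultaneously. Hence, for every $\epsilon\in(0,H]$, it is $(\epsilon,\delta)$-PAC at coverage $K$ with*
$$N=O\Big(\frac{\Gamma KH^3}{\epsilon^2}\Big)=\widetilde O\Big(\frac{SKH^3}{\epsilon^2\rho^2}\Big).$$

The parameters (8) involve neither $K$ nor $\epsilon$, and the bound has no burn-in term. Two special cases follow.

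- **Partial coverage.** By (1), $\widetilde O(S^2C^*H^3/(\epsilon^2\rho^2))$ samples suffice. The number of actions enters only through logarithms.
- **Uniform data.** Here $K=SA$, and taking $\nu$ to be each point mass gives $\|V^*-V^{\hat\pi}\|_\infty\le\epsilon$ with $\widetilde O(S^2AH^3/(\epsilon^2\rho^2))$ samples. Karbasi et al. (2023) use $\widetilde O(S^2A^2H^5/(\epsilon^2\rho^2))$ samples for the same criterion, also with exponential running time.

## 7 Turn-Based Games with RePRO

In a *turn-based zero-sum game*, each state belongs to a maximizer, who plays $\pi$, or to a minimizer, who plays $\sigma$. We make two changes at the minimizer's states. The maximum in (3) becomes a minimum, and $3-\xi(x)$ is drawn from (4) in place of $\xi(x)$. RePRO returns the maximizer's part of the joint policy.

**Theorem 7.1.** *This algorithm is $\rho$-replicable. With probability at least $1-\delta$, for all $\pi^\dagger$ and $\nu$,*
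$$\min_\sigma J(\pi^\dagger,\sigma;\nu)-\min_\sigma J(\hat\pi,\sigma;\nu)\le35\sqrt{\frac{C_0\,\Gamma\,H^3\max_\sigma K((\pi^\dagger,\sigma),\nu)}{N}}.$$

When $\pi^\dagger$ is an equilibrium strategy, the requirement on the data is a form of *unilateral* coverage (Cui and Du, 2022).

## 8 The Price of Replicability

The factor $S/\rho^2$ in Theorem 6.2 cannot be avoided, even by a learner that knows the data distribution.

**Theorem 8.1.** *There is a universal $c>0$ such that the following holds. Let $S,A\ge2$, $\gamma\ge1/2$, $K\ge2S$, $\epsilon\le H/8000$, and $\rho,\delta\le1/200$. Every $\rho$-replicable algorithm that is $(\epsilon,\delta)$-PAC at coverage $K$ needs*
$$N\ge c\,\frac{SKH^3}{\epsilon^2\rho^2}.$$
*This holds even if the algorithm knows $\mu$ and $\nu$ and may return stochastic policies. The hard instances have $C^*\le K/S$. If $K=SA$, their data distribution can be taken uniform.*

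Theorems 6.2 and 8.1 determine the minimax sample complexity in this range of parameters. It is $\widetilde\Theta(S^2C^*H^3/(\epsilon^2\rho^2))$ for every $C^*\ge2$, and $\widetilde\Theta(S^2AH^3/(\epsilon^2\rho^2))$ for uniform data. Since an MDP is a game without minimizer states, Theorem 7.1 is also tight up to logarithms.

## 9 Conclusion

We have determined the sample complexity of replicable offline RL in tabular discounted MDPs, up to logarithmic factors. The upper bound uses the value-preserving correspondence between feasible reward sets to compare their masses. The lower bound shows that the resulting overhead of $S/\rho^2$ is necessary.

**Limitations and Future Works** Whether exact replicability at this sample size is possible in polynomial time remains open. Our two bounds differ by logarithmic factors. We also assume independent transitions and a common data distribution for the two runs. Trajectory data and function approximation are natural next steps.

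## Appendix A: Related Works

**Replicability** The closest results are those of Karbasi et al. (2023) and Hopkins et al. (2025). The latter identify the overhead $S/\rho^2$ under uniform sampling, using correlated sampling of all states' actions inside backward induction. Our algorithm randomizes once, at the fixed point, and allows an arbitrary unknown $\mu$.

The passage from stable laws to identical outputs is due to Ghazi et al. (2021), Bun et al. (2023), and Kalavasis et al. (2023). Private offline RL is studied by Qiao and Wang (2023). The general conversion from privacy to replicability (Bun et al., 2023) squares the sample size, so it would give a bound quadratic in the coverage and quartic in $1/\epsilon$.

**Feasible Sets** Feasible sets go back to Ng and Russell (2000). We take the reward choice from Lazzati et al. (2024), who relate it to an argument of Metelli et al. (2021). A Jacobian between rewards and values appears in the Bayesian inverse RL sampler of Bajgar et al. (2024). Proving stability by solving for the noise and comparing Jacobians is the method of objective perturbation (Chaudhuri et al., 2011).

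**Additional Related Works** Li et al. (2020) perturb rewards to separate action values, and Nguyen-Tang and Arora (2023) do so to obtain pessimism. Our variance argument adapts those of Azar et al. (2013) and Li et al. (2024). Choosing the lower-order part of a bonus to keep the Bellman update monotone follows Zhang et al. (2021).

The lower bound uses the self-loop instances of Azar et al. (2013) and the geometric view of replicability of Impagliazzo et al. (2022) and Hopkins et al. (2024). Vander Woude et al. (2023) apply the Brunn–Minkowski inequality to rounding partitions in a similar way.

## Appendix B: Proofs of Section 3

Since $|t_V|\le2H$ and $B_w\ge b$, we have
$$|\kappa^2t_V/B_w|\le1/4.\tag{10}$$
For $z\in[1,2]$, each factor $1-z\kappa^2t_V/B_w$ in (5) therefore lies in $[1/2,3/2]$. This gives the following property.

**(P)** The coordinates of $g_w(x;V,z)$ other than $s$ are nonpositive, coordinate $s$ is at most $\beta+2w(x)$, and the sum of all coordinates is at least $\beta$.

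**Proof of Proposition 3.2.** Let $\lambda=1/(\beta+2\sum_xw(x))$ and
$$F_x(V)=V(s)+\lambda\big(D_w(x;V)-\xi(x)B_w(x;V)\big).$$
By (P), the gradient of $F_x$ on $\mathcal V$ is nonnegative, and its coordinates sum to at most $1-\lambda\beta$. Hence $F(V)(s)=\max_aF_{(s,a)}(V)$ is monotone and is a contraction in the supremum norm.

At $V\equiv H$ we have $t_V=r(x)-1\le0$, so $D_w-\xi B_w<0$. At $V\equiv-H$ we have $t_V=t:=r(x)+1\in[1,2]$. Using $w(x)-2\kappa\sqrt{w(x)}\ge-\kappa^2$,
$$D_w-\xi B_w\ge t\big(w(x)-2\kappa\sqrt{w(x)}\big)+\beta H-2b\ge-2\kappa^2+4\kappa^2H>0.$$
By monotonicity, $F$ maps $\mathcal V$ into its interior. Its unique fixed point is the unique solution of (3). All these estimates hold pair by pair, so they also cover action subsets and minima. ∎

**Proof of Theorem 3.3.** Fix $\pi$, and let $V_\pi$ solve (3) when only the selected pairs are available. It depends only on $(\xi(x_s))_s$.

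Let $\Phi(V)=(Z_w(x_s;V))_s$. By Proposition 3.2, $\Phi$ is a bijection from the open set $\{V\in\operatorname{int}\mathcal V:\Phi(V)\in(1,2)^S\}$ onto $(1,2)^S$. Its inverse sends $(\xi(x_s))_s$ to $V_\pi$.

The map $\Phi$ is smooth, and row $s$ of its Jacobian is row $s$ of $-G_w$ divided by $B_w(x_s;V)$. By (P), $G_w$ is strictly diagonally dominant with positive diagonal, so $\det G_w>0$. By the change of variables formula, $V_\pi$ has density
$$\det G_w(\pi,V)\prod_s\frac{h(Z_w(x_s;V))\,e^{-\Lambda(Z_w(x_s;V))}}{B_w(x_s;V)}.$$

By uniqueness, and up to ties of probability zero, the perturbed solution is $(\pi,V_\pi)$ exactly when $\xi(x)>Z_w(x;V_\pi)$ for every unselected $x$. These entries are independent of each other and of $V_\pi$. Multiplying by their survival probabilities gives (6).

The same argument applies to noise drawn with $\Lambda/2$ in place of $\Lambda$. The resulting density has the same positivity set as $f_w$. On that set it equals $2^{-S}\exp(\frac12\sum_x\Lambda(Z_w))f_w$. Since it integrates to one,
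$$\mathbb E_{f_w}\exp\Big(\tfrac12\sum_x\Lambda(Z_w(x;V))\Big)=2^S.$$
Jensen's inequality bounds the left side of (7) by $2S\ln2$. ∎

## Appendix C: Sample Complexity Analysis

We first establish concentration, then accuracy, then stability. In C.1–C.3 we assume $N\ge C_0\Gamma$.

### C.1 Concentration Lemmas

Extend the dataset to an infinite i.i.d. sequence, and define $\tilde m$ like $\hat m$ but from the first $M$ transitions. The variables $n\tilde m(x,s')$ are independent and Poisson with means $nm(x,s')$. For large $C_0$,
$$\mathbb P(\tilde m\ne\hat m)\le\mathbb P(M>N)\le e^{-N/6}\le\min\{\rho/8,\delta/2\}.\tag{11}$$

We use Bernstein's inequality in the following standard form. Let $y=\sum_ja_j(Y_j-\mathbb EY_j)$, where the $Y_j$ are independent Poisson variables, $|a_j|\le a$, and $\operatorname{Var}y\le v$. Then
$$\mathbb P(|y|>\tau)\le2\exp\Big(-\frac{\tau^2}{2v+2a\tau/3}\Big).\tag{12}$$

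**Lemma C.1 (Concentration).** *With probability at least $1-\delta$, for all $x$, $V\in\mathcal V$, and $z\in[1,2]$:*

- *if $D_{\hat m}(x;V)\ge zB_{\hat m}(x;V)$, then $D_m(x;V)\ge0$;*
- *if $D_{\hat m}(x;V)\le zB_{\hat m}(x;V)$, then $D_m(x;V)\le3B_m(x;V)$.*

*Proof.* Let $\alpha=\ln(4S^2A/\delta)/n$. For large $C_0$, we have $S\alpha\le\kappa^2/100$. By (11), (12), and a union bound, with probability at least $1-\delta$ every entry satisfies
$$|\hat m-m|\le\sqrt{2m\alpha}+\alpha\le m/2+2\alpha.$$

Work on this event. Fix $x$ and $V$, and let $W=\sum_{s'}m\,t_V^2$. The first bound and the Cauchy–Schwarz inequality give
$$|D_{\hat m}-D_m|\le\sqrt{2S\alpha W}+2HS\alpha\le0.15\,B_m.$$
The second bound gives
$$|B_{\hat m}^2-B_m^2|\le\kappa^2W/2+8\kappa^2H^2S\alpha\le B_m^2/2.$$
Thus $0.7B_m\le B_{\hat m}\le1.25B_m$, and both implications follow. ∎

### C.2 Proof of Theorem 5.1

**Lemma C.2 (Performance Decomposition).** *Let $V\in\mathcal V$.*

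*(a) If $\pi$ is deterministic and $D_m(s,\pi(s);V)\ge0$ for all $s$, then $V\le V^\pi$.*

*(b) Suppose that $K=K(\pi^\dagger,\nu)<\infty$ and that $D_m\le3B_m$ on the support of $d^{\pi^\dagger,\nu}$. With $\zeta=\kappa\sqrt{HK}$,*
$$J(\pi^\dagger;\nu)-\nu\cdot V\le H(30\zeta+160\zeta^2).$$

*Proof.* (a) Let $T^\pi$ be the Bellman operator of $\pi$. If $V(s)>0$, then
$$\mu(s,\pi(s))\,(T^\pi V-V)(s)\ge\beta V(s)>0,$$
so $V^+(s)\le T^\pi V^+(s)$. If $V(s)\le0$, the same conclusion holds because $r\ge0$. Iterating $T^\pi$ gives $V\le V^+\le V^\pi$.

(b) Take expectations under $x\sim d^{\pi^\dagger,\nu}$ and $s'\sim p(\cdot|x)$, and write $t=t_V(x,s')$. Every function $\varphi$ on states satisfies the flow identity
$$\mathbb E[\gamma\varphi(s')-\varphi(s)]=-\nu\cdot\varphi/H.\tag{13}$$
In particular, $J(\pi^\dagger;\nu)-\nu\cdot V=H\,\mathbb Et$.

The hypothesis and $\beta H+3b=44\kappa^2H$ give
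$$\mathbb E[t\,|\,x]\le e(x):=\frac{44\kappa^2H}{\mu(x)}+3\kappa\sqrt{\frac{\mathbb E[t^2|x]}{\mu(x)}}.$$
Let $\bar e=\mathbb E\,e(x)$. By the Cauchy–Schwarz inequality,
$$\bar e\le44\zeta^2+3\kappa\sqrt{K\,\mathbb Et^2}.\tag{14}$$

It remains to bound $\mathbb Et^2$. Write $t=\gamma(V(s')-V(s))+\chi$, where $\chi=r(x)-V(s)/H\in[-1,2]$. With $U=H-V\in[0,2H]^S$,
$$\gamma\big(V(s')-V(s)\big)^2=\big(\gamma U(s')^2-U(s)^2\big)+U(s)^2/H+2U(s)(t-\chi).$$
The first term has nonpositive mean by (13). The second is at most $4H$. The third has mean at most $4H(\bar e+1)$. Therefore
$$\mathbb Et^2\le2(8H+4H\bar e)+8\le24H+8H\bar e.$$
Substituting into (14) yields
$$\bar e\le44\zeta^2+15\zeta+\sqrt{72\zeta^2\bar e}\le80\zeta^2+15\zeta+\bar e/2.$$
Since $\mathbb Et\le\bar e$, the claim follows. ∎

**Proof of Theorem 5.1.** Work on the event of Lemma C.1, which does not depend on $\xi$. By (3), $D_m(\cdot\,;\hat V)\ge0$ at the selected pairs, and $D_m\le3B_m$ at all pairs. Lemma C.2(a) gives $\hat V\le V^{\hat\pi}$.

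If $K(\pi^\dagger,\nu)=\infty$, then (9) is trivial. Otherwise, Lemma C.2(b) bounds its left side by
$$H\min\{1,\,30\zeta+160\zeta^2\}\le35H\zeta.\qquad∎$$

### C.3 Proof of Theorem 5.2

Set
$$v=\frac1{n\kappa^2}=\frac2{C_0\Gamma},\qquad\tau=\frac1{100L}.$$
Call $(\pi,V)$ *regular* if $Z_m(x;V)\le7/4$ for all $x$ and $Z_m(x;V)\ge5/4$ for all selected $x$.

The perturbed solution of $(m,\xi)$ is regular whenever every entry of $\xi$ lies in $[5/4,7/4]$. Since $\Lambda(5/4)=3^{-L}$ and $\Lambda(7/4)=3^L$,
$$\mathbb P_{f_m}(\text{not regular})\le2SA\cdot3^{-L}.\tag{15}$$

We pass from $m$ to $\tilde m$ one pair at a time, keeping $(\pi,V)$ fixed.

**Lemma C.3 (One-Pair Replacement).** *Fix a regular $(\pi,V)$, a pair $x=(s,a)$, and an array $w$ with $w(x,\cdot)=m(x,\cdot)$ and $f_w(\pi,V)>0$. Obtain $w'$ by replacing $w(x,\cdot)$ with $\tilde m(x,\cdot)$. Let*
$$\lambda_x=\mathbf 1\{x\text{ is selected}\}+\Lambda(Z_m(x;V)).$$
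*Then, for a universal constant $C_1$,*
$$\mathbb E\sqrt{\frac{f_{w'}(\pi,V)}{f_w(\pi,V)}}\ge1-\varepsilon_x,\qquad \varepsilon_x:=C_1L^2v\,\lambda_x+3^{-L}+8e^{-\tau^2/(3v)}.$$

*Proof.* Write $t=t_V(x,\cdot)$, $B=B_m(x;V)$, and $Z=Z_m(x;V)$. Let $R$ be the ratio of the two densities. All sums below are over $s'$.

*Step 1: the determinant.* Suppose $x$ is selected. The replacement changes only row $s$ of $G=G_w(\pi,V)$. Since $f_w(\pi,V)>0$, all rows of $G$ satisfy (P). Let $G_-$ be $G$ with row and column $s$ removed. It has nonpositive off-diagonal entries and positive row sums, so it has a nonnegative inverse.

Define $u$ by $u(s)=1$ and $(Gu)(s'')=0$ for all $s''\ne s$. On the coordinates other than $s$, the matrix $G_-$ maps both $u$ and $\mathbf 1-u$ to nonnegative vectors. Hence $u\in[0,1]^S$. The Schur complement formula gives
$$\det G=\det G_-\cdot\big(g_w(x;V,Z)\cdot u\big),$$
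where neither $G_-$ nor $u$ depends on row $s$.

Put
$$c(s')=1-\gamma u(s')\in[0,1],\qquad X=\beta+\sum mc,\qquad\vartheta=\frac{\kappa^2\sum mtc}{BX}.$$
By (10), $|\vartheta|\le1/4$. By (5), $g_w(x;V,Z)\cdot u=X(1-Z\vartheta)$. If $x$ is unselected, $G$ does not change, and we set $c=0$ and $X=\beta$.

*Step 2: four statistics.* Define $y_i=\sum(\tilde m-m)\phi_i$, where
$$\phi_1=\frac tB,\qquad\phi_2=\frac{\kappa^2t}B\,\phi_1,\qquad\phi_3=\frac cX,\qquad\phi_4=\frac{\kappa^2t}B\,\phi_3.$$
Each $\phi_i$ satisfies $|\phi_i|\le\kappa^{-2}$ and $\sum m\phi_i^2\le\kappa^{-2}$. For $\phi_1$, this follows from (10) and the definition of $B$. For $\phi_3$, it follows from $\sum mc^2\le X$ and $X\ge\beta$. The other two cases then follow from (10).

Thus $\mathbb Ey=0$ and $\mathbb E\|y\|_2^2\le4v$. For the box $Q=[-\tau,\tau]^4$, inequality (12) gives
$$\mathbb P(y\notin Q)\le8e^{-\tau^2/(3v)}.\tag{16}$$

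After the replacement, $B$ becomes $B\sqrt{1+y_2}$, and $Z$ becomes
$$Z'=\frac{Z+y_1}{\sqrt{1+y_2}}.$$
If $x$ is unselected, (6) gives $R=e^{\Lambda(Z)-\Lambda(Z')}$. If $x$ is selected and $y\in Q$, then $Z'\in(1,2)$, and (6) with Step 1 gives
$$R=e^{\Lambda(Z)-\Lambda(Z')}\cdot\frac{h(Z')}{h(Z)\sqrt{1+y_2}}\cdot\frac{1+y_3-Z'(\vartheta+y_4)/\sqrt{1+y_2}}{1-Z\vartheta}.\tag{17}$$

*Step 3: the case $Z<9/8$.* By regularity, $x$ is unselected. For $y\in Q$ we have $Z'\le5/4$, so $\sqrt R\ge1-3^{-L}$. The claim follows from (16).

*Step 4: the case $Z\in[9/8,7/4]$.* All implicit constants in this step are universal. On $Q$ we have $|Z'-Z|\le2\tau$ and $Z'\in[1.1,1.9]$. The first two derivatives of $Z'$ in $y$ are $O(1)$.

On $[1.1,1.9]$, the first two derivatives of $\ln\Lambda$ are $O(L)$. The same holds for $\ln h$, since $h(z)=L\Lambda(z)/((z-1)(2-z))$. Because $L\tau=1/100$, we obtain on $Q$
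$$\Lambda(Z')=O(\Lambda(Z)),\qquad\Lambda'(Z')=O(L\Lambda(Z)),\qquad|\Lambda''(Z')|=O(L^2\Lambda(Z)).$$
The numerator and denominator of the last fraction in (17) are at least $1/2$ on $Q$. The logarithm of that fraction therefore has first two derivatives $O(1)$.

Consequently, $\psi(y)=\frac12\ln R$ satisfies $\psi(0)=0$ and
$$\|\nabla\psi(0)\|_2=O(L\lambda_x),\qquad\sup_Q\|\nabla^2\psi\|=O(L^2\lambda_x).$$
Since $y$ is centered,
$$\|\mathbb E[y\mathbf 1_{y\in Q}]\|_2=\|\mathbb E[y\mathbf 1_{y\notin Q}]\|_2\le\mathbb E\|y\|_2^2/\tau\le400Lv.$$
Taylor's theorem now gives $\mathbb E[\psi(y)\mathbf 1_{y\in Q}]\ge-C_1L^2v\lambda_x$. Finally, $\sqrt R\ge1+\psi(y)$ on $Q$ and $\sqrt R\ge0$ outside it. Together with (16), this proves the claim. ∎

**Proof of Theorem 5.2.** Fix a regular $(\pi,V)$ with $f_m(\pi,V)>0$. Enumerate the pairs as $x^{(1)},\dots,x^{(SA)}$. Let $w_j$ agree with $\tilde m$ on the first $j$ pairs and with $m$ on the rest.

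The counts at $x^{(j)}$ are independent of $w_{j-1}$. Lemma C.3 therefore gives
$$\mathbb E\Big[\sqrt{f_{w_j}(\pi,V)}\ \Big|\ w_{j-1}\Big]\ge(1-\varepsilon_{x^{(j)}})^+\sqrt{f_{w_{j-1}}(\pi,V)},$$
which also holds trivially when $f_{w_{j-1}}(\pi,V)=0$. The numbers $\varepsilon_x$ do not depend on the data. Iterating,
$$\mathbb E\sqrt{f_{\tilde m}(\pi,V)}\ge\Big(1-\sum_x\varepsilon_x\Big)\sqrt{f_m(\pi,V)}.$$

Let $\mathrm{Aff}=\sum_\pi\int\sqrt{f_mf_{\tilde m}}\,dV$ be the Hellinger affinity. Multiply the last inequality by $\sqrt{f_m}$ and integrate over the regular points. By (7), $\mathbb E_{f_m}\sum_x\lambda_x\le3S$. With (15), this yields
$$1-\mathbb E\,\mathrm{Aff}\le3SA\cdot3^{-L}+3C_1SL^2v+8SA\,e^{-\tau^2/(3v)}.$$
By (8), the three terms are at most $3\rho^2/1000$, $6C_1\rho^2/C_0$, and $8SA\exp(-C_0L/60000)$, respectively. For large $C_0$, their sum is at most $\rho^2/128$.

Passing to the policy marginal does not increase TV, and $\mathrm{TV}\le\sqrt{2(1-\mathrm{Aff})}$. Jensen's inequality gives $\mathbb E\,\mathrm{TV}(q_{\tilde m},q_m)\le\rho/8$. By (11), replacing $\tilde m$ with $\hat m$ adds at most $\rho/8$. ∎

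### C.4 Proof of Theorem 6.2

If $N<C_0\Gamma$, the output is constant and the claimed error bound exceeds $H$.

Otherwise, let $\pi^\circ=\mathrm{CS}(q_m;\omega)$, which does not depend on the data. By Lemma 6.1 and Theorem 5.2, each run differs from $\pi^\circ$ with probability at most $\rho/2$. A union bound proves replicability.

The output almost surely lies in the support of $q_{\hat m}$. It is therefore the policy of a perturbed solution of $(\hat m,\xi)$ for some $\xi$, and Theorem 5.1 applies. ∎

## Appendix D: Proof of Theorem 7.1

Proposition 3.2 already allows minima. At a minimizer's state, an unselected pair must satisfy $\xi(x)<Z_w(x;V)$, that is, $3-\xi(x)>3-Z_w(x;V)$. Hence (6) and (7) hold with $3-Z_w$ as the argument of $\Lambda$ and $h$ at these states. The matrix $G_w$ is defined as before.

Make the same substitution in the definitions of regularity and $\lambda_x$. For a minimizer's pair, Steps 1 and 2 of Lemma C.3 are otherwise unchanged.

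- Step 3 concerns $Z>15/8$. There $Z'\ge7/4$ on $Q$, so $\Lambda(3-Z')\le3^{-L}$.
- Step 4 concerns $Z\in[5/4,15/8]$. There $|Z'-Z|\le2\tau$ and $3-Z'\in[1.1,1.9]$ on $Q$. Selected pairs still have $Z\in[5/4,7/4]$, so the bound on the last fraction in (17) still holds.

Theorem 5.2 and replicability follow as before.

For accuracy, we may assume $N\ge C_0\Gamma$. Let $((\hat\pi,\hat\sigma),\hat V)$ be a perturbed solution, and work on the event of Lemma C.1.

We have $D_m\ge0$ at the pairs selected by $\hat\pi$ and at all of the minimizer's pairs. Applying Lemma C.2(a) to $\hat\pi$ and a deterministic best response gives $\nu\cdot\hat V\le\min_\sigma J(\hat\pi,\sigma;\nu)$.

We also have $D_m\le3B_m$ at all of the maximizer's pairs and at the pairs selected by $\hat\sigma$. Lemma C.2(b) therefore bounds $J(\pi^\dagger,\hat\sigma;\nu)-\nu\cdot\hat V$. Since $\min_\sigma J(\pi^\dagger,\sigma;\nu)\le J(\pi^\dagger,\hat\sigma;\nu)$, the proof ends as for Theorem 5.1. ∎

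## Appendix E: Proof of Theorem 8.1

**Step 1: the instances.** Let $k=S-1$ and $\Delta=4000\epsilon/H\le1/2$. The instances are indexed by $\theta\in\Theta=[-\Delta,\Delta]^k$.

State $0$ is absorbing and has reward $0$. Each state $i\in\{1,\dots,k\}$ has reward $1$. From state $i$, action $1$ leads to state $0$ with probability $(1-\theta_i)/H$, and every other action does so with probability $1/H$. Otherwise the process stays at $i$.

Let $\nu$ be uniform on $\{1,\dots,k\}$. Fix any $\mu$ with $\mu(i,1)=\mu(i,2)=1/K$ for $i\ge1$ and $\mu(0,1)\ge1/K$. Such a $\mu$ exists because $K\ge2S$, and the uniform distribution qualifies when $K=SA$. Some deterministic optimal policy uses only these pairs, so $K(\pi^*,\nu)\le K$ and $C^*\le K/S$.

Below, $|\cdot|$ denotes the uniform probability measure on $\Theta$ when applied to sets.

**Step 2: each policy is accurate on few instances.** Suppose $\pi$ plays action $1$ at state $i$ with probability $z_i$. Then $V^\pi(i)=H/(1+\gamma-\gamma z_i\theta_i)$, which gives
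$$V^*(i)-V^\pi(i)\ge\frac{H\Delta}{10}Y_i,\qquad Y_i=\frac{\theta_i^+-z_i\theta_i}\Delta\ge0.$$
Thus $\epsilon$-optimality requires $\sum_iY_i\le k/400$.

For uniform $\theta$, the $Y_i$ are independent. Moreover, $Y_i\ge|\theta_i|/(2\Delta)$ on one of the two halves of $[-\Delta,\Delta]$. Hence $\mathbb Ee^{-20Y_i}\le1/2+1/20$. By Markov's inequality,
$$\big|\{\theta:\pi\text{ is }\epsilon\text{-optimal}\}\big|\le(0.55\,e^{1/20})^k\le0.6^k.\tag{18}$$

**Step 3: cells.** By Markov's inequality, there is a seed for which the disagreement and failure probabilities, averaged over $\theta$, are at most $3\rho$ and $3\delta$. Fix this seed. There are finitely many datasets, hence finitely many outputs. Define the disjoint compact *cells*
$$\mathcal C_\pi=\{\theta:\mathbb P_\theta(\text{output}=\pi)\ge3/4\}.$$
Outside all cells, two runs disagree with probability at least $1/4$. Therefore $\sum_\pi|\mathcal C_\pi|\ge1-12\rho$.

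Call a cell *small* if its measure is at most $0.8^k$. By (18), the policy of any other cell fails to be $\epsilon$-optimal on at least a quarter of that cell. At each such point, the algorithm fails with probability at least $3/4$. The cells that are not small thus have total measure at most $16\delta$. The small cells have total measure at least $1-12\rho-16\delta\ge1/2$.

**Step 4: separation.** Bernoulli laws satisfy $\mathrm{kl}(a,a')\le(a-a')^2/(a'(1-a'))$. Our exit probabilities lie in $[1/(2H),3/4]$, so the laws of the datasets satisfy
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\le\frac{8Nk}{KH}\,\|\theta-\theta'\|_\infty^2.$$
For points in different cells, these laws have TV distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. After rescaling $\Theta$ to $[0,1]^k$, distinct cells are therefore at $\ell_\infty$-distance at least
$$\eta=\frac1{8\Delta}\sqrt{\frac{KH}{Nk}}.$$

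**Step 5: volume.** The sets $\mathcal C_\pi+(0,\eta)^k$ are disjoint subsets of $[0,1+\eta]^k$. By the Brunn–Minkowski inequality, each nonempty one has volume at least $(|\mathcal C_\pi|^{1/k}+\eta)^k$. This is at least $|\mathcal C_\pi|(1+\eta)^k$ for every cell, and at least $|\mathcal C_\pi|(1+5\eta/4)^k$ for a small cell.

Summing over cells and dividing by $(1+\eta)^k$ gives
$$1\ge1-12\rho+\frac12\left[\Big(1+\frac{\eta}{4(1+\eta)}\Big)^k-1\right]\ge1-12\rho+\frac{k\eta}{8(1+\eta)}.$$
Thus $k\eta/(1+\eta)\le96\rho<1/2$. This forces $\eta<1$, and hence $\eta\le192\rho/k$. Substituting the definitions of $\eta$ and $\Delta$, and using $k\ge S/2$,
$$N\ge\frac{kKH}{64\cdot192^2\,\Delta^2\rho^2}\ge c\,\frac{SKH^3}{\epsilon^2\rho^2}.\qquad∎$$
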